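# Saddle point properties of bang-bang controls with multiple switches in zero-sum differential games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two opposing players share the components of a box-constrained control in a control-affine system with fixed horizon and free terminal state. We consider bang-bang extremals with finitely many transversal switches, any number of which may coincide. Such an extremal is shown to be a strict local saddle point in nonanticipative strategies, stably under $C^2$ perturbations of the data, if and only if it passes a finite test on the Hessians with respect to the switching points. The test consists of a sign rule for principal minors, taken in reverse order of time, and a degree condition at the instants where both players switch. An example shows that the degree condition cannot be omitted.

For semilinear state equations the test reduces to one Riccati sweep with matrix jumps. It is then also necessary and sufficient for a strict local saddle point in strategies with delay, without reference to perturbations.

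**Keywords:** bang-bang control, multiple switches, differential games, second-order conditions, Isaacs equation, Riccati equation.

## 1. Introduction

For bang-bang extremals with simple switches, strong local optimality can be read off a finite-dimensional problem in which only the switching points move (Agrachev, Stefani and Zezza, 2002; see also Milyutin and Osmolovskii, 1998, and Noble and Schaettler, 2002). Felgenhauer (2005) gave the Hessian of this problem for semilinear systems with multiple switches, tested it by principal minors taken in reverse order, and conjectured that the criteria for simple switches carry over.

Multiple switches were treated by Sarychev (1997) for time-optimal problems with vanishing brackets. Poggiolini and Spadini (2010) handled one double switch without that restriction, and stability was studied by Felgenhauer, Poggiolini and Stefani (2009). These results, like the recent ones of Agrachev and Motta (2026), concern a single decision maker.

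For a minimum, the order in which the minors are taken is a matter of convenience. It becomes essential when some control components belong to an opponent, because a player can react to earlier deviations but not to later ones. The classical sufficiency theory for such games (Isaacs, 1965; Berkovitz, 1964) presupposes a field of extremals. We know of no necessary and sufficient test that uses one bang-bang extremal alone.

Theorem 3.1 gives such a test for stable saddle points. It covers control-affine games with free terminal state and transversal switches of any multiplicity, and it requires no commutativity.

The theorem also shows how far the conjecture extends to games. If the brackets between simultaneously switching fields of opposing players vanish, it is enough that every splitting of the multiple switches passes the test for simple switches. In general this is false (Example 7.1), and the missing condition says that a certain piecewise linear map has degree one.

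Some ingredients are known. Sign rules for nested minors are familiar from linear-quadratic games and $H^\infty$ control (Başar and Olsder, 1999; Hassibi, Sayed and Kailath, 1999). We use the normal maps of Robinson (1992) and a degree argument as in Pang and Ralph (1996). Topological inversion was applied at a double switch by Poggiolini and Spadini (2010).

Sections 2 and 3 state the problem and the results. Section 4 constructs a dual function, and Sections 5 and 6 prove sufficiency and necessity. Section 7 contains the semilinear case and two examples.

We write $\|u\|_1=\sum_i\int|u_i|\,dt$ and $[X,Y]=\nabla_xY\,X-\nabla_xX\,Y$. Index sets used as subscripts denote subvectors and submatrices, and $\mathbf 1_A$ is the indicator vector of $A$. The letter $C$ stands for various constants.

## 2. The game. Regularity conditions

Consider

$$
\begin{aligned}
&J(u)=k(x(1))+\int_0^1h(t)^Tu(t)\,dt,\\
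&\dot x=F(t,x,u):=f(t,x)+B(t,x)u,\qquad x(0)=a,\qquad |u_i|\le1 .
\end{aligned}\tag{1}
$$

Component $i$ belongs to the minimizer ($\nu_i=1$) or to the maximizer ($\nu_i=-1$). Accordingly we write $u=(v,w)$.

The data are of class $C^2$, also slightly beyond $[0,1]$, and all trajectories stay in a fixed ball. Games are compared by the $C^2$ distance of $(f,B,k,h,a)$ on a larger ball. The integral can be absorbed into an additional state. We do so in the proofs, so that $h$ appears only when it is perturbed.

Along a trajectory, define

$$\dot p=-\nabla_xF^Tp,\qquad p(1)=\nabla k(x(1)),\qquad \sigma=B^Tp .$$

A control is an *extremal* if $u_i=-\nu_i\operatorname{sign}\sigma_i$ wherever $\sigma_i\ne0$. Differentiation gives

$$\dot\sigma_i=p^T\Big(\partial_tB_i+[f,B_i]+\sum_m u_m[B_m,B_i]\Big).\tag{2}$$

Fix an extremal $u^0=(v^0,w^0)$ with trajectory $x^0$ and payoff $J^0$.

ASSUMPTION 2.1 (bang-bang regularity) *Each $\sigma_i$ has finitely many zeros. They lie in $(0,1)$, and $u_i^0$ switches at each of them.*

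Switch $\alpha$ has time $t_\alpha$, component $i(\alpha)$, jump $[u]^\alpha=\pm2$ and sign $\nu_\alpha=\nu_{i(\alpha)}$. Let $\theta_1<\dots<\theta_l$ be the distinct switching instants, with $\theta_0=0$ and $\theta_{l+1}=1$. Put

$$K_j=\{\alpha:t_\alpha=\theta_j\},\qquad T_j=K_j\cup\dots\cup K_l,\qquad \rho_\alpha=-\nu_\alpha[u]^\alpha\sigma_{i(\alpha)} .$$

Thus $\rho_\alpha$ changes from negative to positive at $t_\alpha$.

ASSUMPTION 2.2 (transversality) *At $t_\alpha$, the derivative $\dot\rho_\alpha$ computed from (2) is positive for every admissible value $u$ that agrees with $u^0$ in the components not switching at $t_\alpha$.*

For $B=B(t)$ this is the strict bang-bang property $\dot\sigma_{i(\alpha)}(t_\alpha)\neq0$. For simple and double switches it says that both one-sided derivatives are nonzero.

By continuity, each point $(\theta_j,x^0(\theta_j),p(\theta_j))$ has a neighborhood with the following property, for all nearby games.

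**(M)** The switching functions of the components not switching at $\theta_j$ keep their signs. While these components keep their reference values, every $\rho_\alpha$, $\alpha\in K_j$, is strictly increasing.

Consequently, every extremal of a nearby game that is $L_1$-close to $u^0$ arises from $u^0$ by moving the switching points.

A *strategy* of the minimizer is a map $w\mapsto\mathbf v[w]$ such that $w=w'$ a.e. on $[0,t]$ implies $\mathbf v[w]=\mathbf v[w']$ a.e. on $[0,t]$ (Elliott and Kalton, 1972). It has *delay* $d>0$ if the conclusion holds up to time $t+d$. Strategies of the maximizer are defined in the same way.

DEFINITION 2.1 *The extremal is a* strict local saddle point *if there are strategies $\mathbf v,\mathbf w$, constants $c,\epsilon>0$ and a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that*

$$
\begin{aligned}
J(\mathbf v[w],w)&\le J^0-c\|w-w^0\|_1^2,&\|\mathbf v[w]-v^0\|_1&\le\omega(\|w-w^0\|_1),\\
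J(v,\mathbf w[v])&\ge J^0+c\|v-v^0\|_1^2,&\|\mathbf w[v]-w^0\|_1&\le\omega(\|v-v^0\|_1),
\end{aligned}\tag{3}
$$

*whenever $\|w-w^0\|_1\le\epsilon$ and $\|v-v^0\|_1\le\epsilon$, respectively.*

The function $\omega$ keeps the responses local, as in the static notion of Jin, Netrapalli and Jordan (2020). Without a maximizer, (3) is quadratic growth in $L_1$.

DEFINITION 2.2 *The extremal is a* stable saddle point *if there are $r>0$ and a neighborhood $\mathcal G$ of the game with two properties. Every game in $\mathcal G$ has exactly one extremal with $\|u-u^0\|_1\le r$. These extremals are strict local saddle points, with common $c,\epsilon,\omega$ on each compact subset of $\mathcal G$.*

## 3. Switching points test

For $\tau$ near $\Sigma^0=(t_\alpha)$, let $u^\tau$ be the control with switch $\alpha$ moved to $\tau_\alpha$, and let $\phi(\tau)=J(u^\tau)$. More generally, let $\Phi(t,x,\tau)$ be the payoff when the trajectory starts from $x$ at time $t$. Here $\tau$ lists only the switches in some $T_j$, all $\tau_\alpha\ge t$, and the earlier switches have been made.

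An *ordering* $\pi$ is a linear order of the switches in which $\alpha$ precedes $\beta$ whenever $t_\alpha<t_\beta$. Where $\tau$ is ordered according to $\pi$, the function $\Phi$ is $k$ composed with flows of constant controls. It is therefore the restriction of a $C^2$ function $\Phi^\pi$, which depends continuously in $C^2$ on the game. Let $u^-$ be the control value before the switches in $\tau$. Then

$$\nabla_x\Phi=p(t),\qquad \partial_t\Phi=-p(t)^TF(t,x,u^-),\qquad R_\alpha:=\nu_\alpha\frac{\partial\Phi}{\partial\tau_\alpha}=\rho_\alpha(\tau_\alpha),\tag{4}$$

with $p$ and $\rho$ taken along the trajectory in question. These expressions do not depend on $\pi$, so $\Phi$ has a Lipschitz gradient.

Let $\Omega^\pi$ be the Hessian at $\Sigma^0$ of the piece of $\phi$ belonging to $\pi$. To compute it, put $b_\alpha=[u]^\alpha B_{i(\alpha)}$ and solve along the extremal

$$\dot Y+Y\nabla_xF+\nabla_xF^TY+\nabla_x^2(p^TF)=0,\qquad Y(1)=\nabla^2k,\tag{5}$$

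together with $\dot\eta_\alpha=\nabla_xF\,\eta_\alpha$, $\eta_\alpha(t_\alpha)=-b_\alpha$. Differentiating (4), we obtain, for $\alpha$ preceding or equal to $\beta$,

$$\Omega^\pi_{\alpha\beta}=\delta_{\alpha\beta}\,q_\alpha^\pi-\big(b_\beta^TY+p^T\nabla_xb_\beta\big)\eta_\alpha\big|_{t=t_\beta}.\tag{6}$$

Here $q^\pi_\alpha=\nu_\alpha\dot\rho_\alpha(t_\alpha)$, evaluated after exactly the switches preceding $\alpha$ have been made.

The directional derivative $g(\xi)$ of $\nabla\phi$ at $\Sigma^0$ is continuous and piecewise linear. It equals $\Omega^\pi\xi$ on the cone where the entries of each $\xi_{K_j}$ are ordered according to $\pi$. With $K=K_j$ and $T=T_{j+1}$, we also use the Schur complement

$$M_j^\pi=\Omega^\pi_{KK}-\Omega^\pi_{KT}(\Omega^\pi_{TT})^{-1}\Omega^\pi_{TK}.$$

The test **(T)** consists of two conditions.

**(T1)** For every ordering $\pi$ and every final segment $A$ of $\pi$,
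$$\Big(\prod_{\alpha\in A}\nu_\alpha\Big)\det\Omega^\pi_{AA}>0 .$$

**(T2)** For no $j$ is there a vector $\xi\ne0$, vanishing outside $T_j$, such that
$$\xi_\alpha\ge0,\quad \nu_\alpha\xi_\alpha g_\alpha(\xi)\le0\quad(\alpha\in K_j),\qquad g_\alpha(\xi)=0\quad(\alpha\in T_{j+1}).\tag{7}$$

Condition (T2) concerns postponing some switches at $\theta_j$ and readjusting the later ones. It requires that the owner of at least one postponed switch would gain by shortening that postponement. Checking it amounts to finitely many linear feasibility problems.

A stronger condition is the following.

**(B)** For $j=l,\dots,1$ and every $\pi$, the minimizer's principal block of $M_j^\pi$ is positive definite and the maximizer's block is negative definite.

A condition holds *from $j$ on* if it is imposed only for segments contained in $T_j$ and for instants $\theta_j,\dots,\theta_l$. We say that $\alpha,\beta\in K_j$ *commute* if $p^T[B_{i(\alpha)},B_{i(\beta)}]=0$ at $\theta_j$.

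**THEOREM 3.1** *Under Assumptions 2.1 and 2.2, the extremal is a stable saddle point if and only if (T1) and (T2) hold.*

**THEOREM 3.2** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Condition (B) implies (T). It also implies (3) with strategies that have delay and with a linear $\omega$.*

*(b) If simultaneous switches of opposing players commute, then (T1), (T) and (B) are equivalent.*

*(c) If all simultaneous switches commute, then (B) is necessary for a strict local saddle point in strategies with delay. If, in addition, the players never switch at the same instant, (B) is necessary for any strict local saddle point.*

The algebraic parts can be settled at once.

LEMMA 3.1 *If (B) holds from $j$ on, so does (T). If (T1) holds from $j$ on, $A$ is the set of switches in $K_j$ of the player with sign $\nu$, and $\pi$ puts $A$ last in $K_j$, then $\nu(M_j^\pi)_{AA}\succ0$. Assertion (b) of Theorem 3.2 is true.*

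*Proof.* Let $E=\operatorname{diag}(\nu_\alpha)$. For $A\subset K$ we have

$$\det\Omega^\pi_{A\cup T,A\cup T}=\det\Omega^\pi_{TT}\,\det(M^\pi_j)_{AA}.\tag{8}$$

Under (B), the symmetric part of $EM_j^\pi$ is positive definite, because the off-diagonal blocks cancel. All principal minors of $EM_j^\pi$ are then positive, and (T1) follows from (8) by backward induction. A solution of (7) satisfies $\xi_K^TEM_j^\pi\xi_K\le0$ for some $\pi$. Hence $\xi_K=0$, and then $\xi=0$.

The second statement follows from (8) and Sylvester's criterion. By (2) and (6), exchanging two adjacent commuting switches does not change $\Omega^\pi$. Under the hypothesis of (b), either player's switches can thus be moved to the end of $K_j$. So (T1) implies (B). ■

## 4. Dual function. Isaacs equation

**THEOREM 4.1** *Let Assumptions 2.1 and 2.2 hold, and let (T) hold from $j_0$ on. Take $t_0\in(\theta_{j_0-1},\theta_{j_0})$, with $t_0=0$ allowed if $j_0=1$. Then there are $r>0$, a tube around $x^0$ over $[t_0,1]$ and a neighborhood of the game in which the following holds.*

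*Each point $(t,x)$ of the tube starts exactly one extremal within $L_1$ distance $r$ of $u^0|_{[t,1]}$. Its switching points $\tau(t,x)$ and its initial adjoint vector are Lipschitz in $(t,x)$ and in the game. Its payoff $S(t,x)$ has a Lipschitz gradient, $\nabla_xS$ is that adjoint vector, and*

$$S_t+\nabla_xS^Tf-\sum_i\nu_i|B_i^T\nabla_xS|=0,\qquad S(1,\cdot)=k.\tag{9}$$

The proof rests on a piecewise linear map. For $z\in R^{T_j}$, let $z^+$ be obtained by replacing the entries in $K_j$ by their positive parts. Put

$$G_j(z)=\big(\nu_\alpha g_\alpha(z)\big)_{\alpha\in T_j},\qquad N_j(z)=G_j(z^+)+z-z^+ .$$

LEMMA 4.1 *If (T1) holds from $j$ on, $N_j$ is an open map. If (T) holds from $j$ on, $N_j$ and $G_j$ are bijections with Lipschitz inverses.*

*Proof.* The map $N_j$ is linear on finitely many polyhedral cones, determined by the signs of $z_{K_j}$ and the order of the entries of $z^+$. If $A$ is the set of positive entries in $K_j$, the determinant is the signed minor in (T1) for $A\cup T_{j+1}$. It is therefore positive.

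Hence $N_j$ is proper and has finite fibers. Its local degree at any $z$ is at least one, since regular values near $N_j(z)$ are attained near $z$ and every preimage counts positively. Thus $N_j$ is open, and it is bijective if its global degree is one.

Now assume (T) and use backward induction on $j$. Let $y=-\mathbf 1_{K_j}$. If $N_j(z)=y$, then $z^+$ satisfies (7), so $z^+=0$ and $z=y$. Near $y$ the map $N_j$ is block triangular with diagonal parts the identity and $G_{j+1}$, so it is injective there. The degree is therefore one. The inverse is continuous and piecewise linear, hence Lipschitz.

Adding a multiple of $\mathbf 1_{K_j}$ preserves all orderings. For large $\lambda$ this gives
$$G_j(z)=N_j(z+\lambda\mathbf 1_{K_j})-\lambda G_j(\mathbf 1_{K_j}).$$
So $|z-z'|\le C|G_j(z)-G_j(z')|$. The range of $G_j$ is closed, and it is open by invariance of domain. ■

*Proof of Theorem 4.1.* For small $\gamma>0$, call $[\theta_j-\gamma,\theta_j+\gamma]$ the $j$-th *window*. Let $j$ be the first window not yet passed at time $t$. By (M), the extremals in question are the controls $u^\tau$ with

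$$\tau_\alpha\ge t,\qquad R_\alpha\ge0,\qquad(\tau_\alpha-t)R_\alpha=0\qquad(\alpha\in T_j).\tag{10}$$

Suppose that $t$ lies in the window. Put $\tau_\alpha=t+z_\alpha^+$ on $K_j$ and $\tau_\alpha=t_\alpha+z_\alpha$ on $T_{j+1}$. Then (10) becomes

$$\tilde N(t,x,z):=R(t,x,\tau)+z-z^+=0 .$$

The map $\tilde N$ is $C^1$ in $z$ on the same cones on which $N_j$ is linear. At the reference data, its value and its derivatives at $z=0$ are those of $N_j$. Hence $\tilde N-N_j$ has an arbitrarily small Lipschitz constant on a small ball, for $(t,x)$ near $(\theta_j,x^0(\theta_j))$ and nearby games. On that ball,

$$|z-z'|\le C\,|\tilde N(t,x,z)-\tilde N(t,x,z')|.\tag{11}$$

After shrinking $\gamma$ and the neighborhoods, the contraction $z\mapsto N_j^{-1}(y+N_j(z)-\tilde N(t,x,z))$ solves $\tilde N=y$ for all small $y$. This gives existence, uniqueness and Lipschitz dependence. Outside the windows, (10) reads $R=0$, and the same argument applies with $G_j$.

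The function $S(t,x)=\Phi(t,x,\tau(t,x))$ is Lipschitz. Where $R_\alpha\ne0$, we have $\tau_\alpha=t$ in a neighborhood. The chain rule and (4) therefore give, almost everywhere,
$$\nabla_xS=p(t),\qquad S_t=-p(t)^TF(t,x,u^\tau(t+0)).$$
Since $u^\tau$ is an extremal, the second equation is (9). Both derivatives thus agree almost everywhere with Lipschitz functions, which completes the proof. ■

Put $\hat\sigma=B^T\nabla_xS$. Along any trajectory in the tube, (9) yields

$$\frac d{dt}S(t,x(t))=\sum_i\big(\hat\sigma_iu_i+\nu_i|\hat\sigma_i|\big).\tag{12}$$

The minimizer's terms are nonnegative and the maximizer's terms are nonpositive. A player *follows the feedback* if his own terms vanish.

LEMMA 4.2 *If (T) holds, the extremals of nearby games satisfy Assumptions 2.1 and 2.2 and condition (T).*

*Proof.* The assumptions and (T1) persist by continuity. Let $s$ be a switching instant of the new extremal near $\theta_j$. Let $I\subset K_j$ be its switches at $s$, and $P\subset K_j$ those before $s$.

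At the point of the new trajectory at time $s$, the solution of $\tilde N=0$ is negative on $P$, zero on $I$ and positive on the rest of $K_j$. By (11), the directional derivative $D$ of $\tilde N$ at this solution is injective. It fixes every vector that is nonpositive on $I$ and vanishes outside $P\cup I$.

Suppose that $\xi$ violates (T2) at $s$. Replacing its zero entries in $I$ by sufficiently negative numbers gives a vector $z$ whose image $D(z)$ is of the type just described. The vector $z$ itself is not of this type. Then $D(D(z))=D(z)$ contradicts injectivity. ■

## 5. Saddle point property. Sufficiency

We first study a single window. Let (T) hold from $j+1$ on, and fix $t'\in(\theta_j,\theta_{j+1})$. For $(t,x)$ near $(\theta_j,x^0(\theta_j))$, follow the constant control $u^0(\theta_j+0)$ from $(t,x)$ to time $t'$. Let $\psi_j(t,x)$ be the value of $S$ at the point reached.

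Take $s<s^+$ near $\theta_j$, an initial state at time $s$ near $x^0(\theta_j)$, and $A\subset K_j$. Fix the other switching points of $K_j$ in $[s,s^+]$, and define
$$\chi(\tau_A)=\psi_j(s^+,x(s^+)).$$
This is $\Phi$ with the later switching points determined by $R_{T_{j+1}}=0$. Hence $\nabla\chi=\nabla_{\tau_A}\Phi$.

Along a segment in $\tau_A$, the whole vector $\tau$ is Lipschitz. At almost every parameter, the derivative of $\nabla_\tau\Phi$ is $\nabla_\tau^2\Phi^\pi\,\dot\tau$ for an ordering $\pi$ valid there. Eliminating the later entries gives

$$(\nabla\chi)^{\textstyle\cdot}=\tilde M\dot\tau_A,\qquad \tilde M=(M_j^\pi)_{AA}+o(1).\tag{13}$$

The error tends to zero as the switching points, the trajectory and the game approach the reference ones.

LEMMA 5.1 *In this setting, let $A$ consist of all switches in $K_j$ of the player with sign $\nu$. It may be empty. Let the opponent use $u^\tau$ with fixed switching points. Assume one of the following:*

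*(i) $\nu(M_j^\pi)_{AA}\succ0$ for every $\pi$;*

*(ii) the opponent makes all his switches in $K_j$ at time $s$, and (T1) holds from $j$ on.*

*If $\bar\tau_A\in[s,s^+)^A$ satisfies (10) for $t=s$ and $\alpha\in A$, then it gives the player's only optimal measurable control on $[s,s^+]$ for the payoff $\psi_j(s^+,x(s^+))$. The neighborhoods required are uniform for nearby games.*

*Proof.* An optimal control exists by weak compactness and satisfies the maximum principle. The interval is short, so state and adjoint stay in the neighborhood of (M). Every optimal control therefore has the form $u^\tau$ with $\tau_A\in[s,s^+]^A$.

By (13), $\nu\chi$ is strictly convex on this cube. In case (ii) we use Lemma 3.1 and the fact that only orderings with $A$ last are needed. Conditions (10) identify $\bar\tau_A$ as the minimizer of $\nu\chi$. ■

A player's *sampled strategy* is defined as follows. At time $\theta_j-\gamma$ he reads the state $x$, and he makes his switches in $K_j$ at the times $\tau_\alpha(\theta_j-\gamma,x)$. If these are undefined or farther than $\gamma/2$ from $\theta_j$, he uses $\theta_j$. This strategy has delay $\gamma/2$.

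LEMMA 5.2 *Let (B) hold from $j_0$ on, let $t_0$ be as in Theorem 4.1, and let $\gamma$ be small. For nearby games and trajectories sufficiently close to $x^0$, the sampled strategy secures its user a payoff at least as good as $S(t_0,x(t_0))$.*

*Proof.* Outside the windows he follows the feedback, and (12) applies. In a window, apply Lemma 5.1(i) to his opponent. The opponent can do no better than follow the extremal starting at the beginning of the window, along which $S$ is constant. At the end of the window, $\psi_j=S$ near $x^0$. ■

Condition (T) is weaker than (B), and under it we use the feedback inside the windows as well. We must then show that the feedback cannot drift away when the opponent does not deviate.

LEMMA 5.3 *Let (T) hold. If one player uses his part of $u^0$ and the other follows the feedback from $(0,a)$, the resulting control is $u^0$.*

*Proof.* By symmetry, let the minimizer follow the feedback. Suppose that $s<1$ is the last time up to which the control equals $u^0$. Near the other points of the trajectory the feedback prescribes $u^0$, so $s=\theta_j$ for some $j$. For $t>s$ close to $s$, (12) gives $S(t,x(t))\le J^0$.

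Let $A$ be the set of the maximizer's switches in $K_j$. For small $\lambda\ge0$, solve
$$\tilde N(t,x(t),z^\lambda)=-\lambda\mathbf 1_A,$$
and let $\tau^\lambda$ be the corresponding switching points. Since $\tilde N(t,x(t),-\lambda\mathbf 1_A)+\lambda\mathbf 1_A=O(t-s)$, estimate (11) gives $|z^\lambda+\lambda\mathbf 1_A|\le C(t-s)$. For $\lambda_1=2C(t-s)$ we therefore have $\tau^{\lambda_1}_\alpha=t$ on $A$.

The point $\tau^\lambda$ satisfies (10) for the function $\Phi-\lambda\sum_{\alpha\in A}(\tau_\alpha-t)$. Let $m(\lambda)$ be the value of this function at $\tau^\lambda$. As in the proof of Theorem 4.1, almost everywhere
$$m'(\lambda)=-\sum_{\alpha\in A}(\tau_\alpha^\lambda-t)\le0 .$$
Consequently,
$$J^0\ge S(t,x(t))=m(0)\ge m(\lambda_1)=\Phi(t,x(t),\tau^{\lambda_1}).$$

The right-hand side is the payoff $\psi_j$ of the following control on $[s,s^+]$. The maximizer uses $w^0$, and the minimizer uses the given control up to $t$ and $\tau^{\lambda_1}$ afterwards. By Lemma 5.1(ii), this payoff exceeds $J^0$ unless the control is $u^0$. Hence the given control equals $u^0$ up to $t$, a contradiction. ■

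Quadratic growth is obtained by perturbing the game. Let $\bar u$ be the extremal of a nearby game, with switching points $\bar\tau$. Put
$$P_i(t)=\pm\prod_{i(\alpha)=i}(t-\bar\tau_\alpha),$$
with the sign chosen so that $P_i\bar u_i\le0$. The set $\{|P_i|<\lambda\}$ has measure at most $C\lambda$. As in Lemma 4.3 of Felgenhauer (2005), it follows that

$$\int_0^1P^T(u-\bar u)\,dt=\sum_i\int_0^1|P_i||u_i-\bar u_i|\,dt\ge c_0\|u-\bar u\|_1^2,\tag{14}$$

with $c_0>0$ uniform for nearby games.

Replace $h$ by $h\pm\mu P$, with a fixed small $\mu>0$. We call the results the *penalized games*. Since $P_i$ vanishes at the switching points of $\bar u_i$, they have the same extremal $\bar u$. By (14), a minimizer who secures the payoff of $\bar u$ for $h+\mu P$ obtains the first payoff inequality in (3), with $c=\mu c_0$. The maximizer uses $h-\mu P$.

*Proof of Theorem 3.2(a).* Condition (B) persists in the penalized games. Use their sampled strategies. A player's deviation in a window is at most $C$ times the state deviation at its beginning. By Gronwall's lemma and induction over the windows, his total deviation is at most $C$ times that of his opponent. Lemma 5.2 and (14) now give (3). ■

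*Proof of Theorem 3.1, sufficiency.* Choose $\mathcal G$ and $\mu$ so that Theorem 4.1 and Lemma 4.2 apply to all games in $\mathcal G$ and to their penalized games, with extremals in the inner half of the tube. We construct the minimizer's strategy from the feedback of his penalized game. Outside the tube, extend $\hat\sigma$ by projecting $x$ onto it.

For a given $w$, following the feedback means solving a differential inclusion that is upper semicontinuous in $x$ and has compact convex values. Solutions exist from every initial point.

A nonanticipative selection exists by Zorn's lemma (compare Cardaliaguet and Plaskacz, 2000). Indeed, a partial selection extends to a new $w$ as follows. Let $t^*$ be the supremum of the times up to which $w$ agrees with a control already treated. The response on $[0,t^*)$ is then prescribed consistently, and we continue it by any solution.

It remains to find $\omega$ on a compact set of games. Take a convergent sequence of games in this set, with extremals $(\bar v_n,\bar w_n)$, and controls with $\|w_n-\bar w_n\|_1\to0$. Along a subsequence, the responses converge weakly and the trajectories converge uniformly. The functions $\hat\sigma$ also converge uniformly, so the identity
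$$\sum_{\nu_i=1}\int_0^1(\hat\sigma_iu_i+|\hat\sigma_i|)\,dt=0$$
passes to the limit. The limit response thus follows the feedback.

By Lemmas 4.2 and 5.3, the limit response is the extremal control $\bar v$ of the limit game. As $\bar v$ takes the values $\pm1$, weak convergence to it implies $L_1$ convergence. This proves the existence of a common $\omega$.

For small $\epsilon$ the trajectories consequently stay in the tube, and (12) and (14) give (3). The maximizer is treated in the same way. ■

## 6. Saddle point property. Necessity

We test the strategies in (3) by *probes*. One player deviates from the extremal by $O(\delta)$ in the $j$-th window and uses his sampled strategy in all later windows. His opponent uses the strategy from (3).

The play is defined successively from one sampling time to the next. By nonanticipativity, the opponent's deviation up to any time is at most $\omega$ of the prober's deviation up to that time. Induction over the windows shows that both deviations tend to zero with $\delta$. For small $\delta$, (3) therefore applies. So does Lemma 5.2 after the $j$-th window, provided that (B) holds from $j+1$ on.

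*Proof of Theorem 3.2(c).* All $\Omega^\pi$ coincide. Suppose that (B) holds from $j+1$ on, and let $A$ be the set of the maximizer's switches in $K_j$. Let him probe by shifting them by $\delta\xi$.

If the minimizer's strategy has delay $d$, choose $\gamma\le d/2$. The minimizer then uses $v^0$ throughout the window. If instead $A=K_j$, Lemma 5.1 with the empty index set shows that he cannot improve on $v^0$ there. In both cases, Lemma 5.2, (13) and (3) give
$$J^0+\tfrac12\delta^2\xi^T(M_j)_{AA}\xi+o(\delta^2)\le J\le J^0-4c\,\delta^2|\xi|^2 .$$

The minimizer's block is treated symmetrically. For the switches $A$ of the player with sign $\nu$, we obtain

$$\nu(M_j)_{AA}\succeq8cI.\tag{15}$$

Backward induction proves (B). ■

*Proof of Theorem 3.1, necessity.* Only perturbations of $h$ are needed. For each $\alpha$, fix a smooth function that equals one near $t_\alpha$ and vanishes near the other switching points of the same component. Adding small multiples of these functions to $h$ adds an arbitrary small linear function of $\tau$ to $\phi$, up to a constant. We call this a *tilt*. By (4) and (M), every $\Sigma'$ near $\Sigma^0$ gives an extremal of the game tilted by $-\nabla\phi(\Sigma')$.

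*Condition (T1).* Let $\Sigma'\to\Sigma^0$ along a sequence strictly ordered according to $\pi$. The tilted games and their limit form a compact set. Their extremals have simple switches and satisfy (3) with a common $c$.

By (15) and (8), the signed minor of any final segment $A$ is at least $(8c)^{|A|}$. The Hessians tend to $\Omega^\pi$, and (T1) follows.

*Condition (T2).* Suppose that $\xi\ne0$ satisfies (7). By (T1), the set $I=\{\alpha\in K_j:\xi_\alpha>0\}$ is nonempty.

Choose $z$ with $z^+=\xi$ and with negative entries on $K_j\setminus I$. Since $N_j$ is open, it takes the value $N_j(z)-\lambda\mathbf 1_{K_j}$ near $z$ for small $\lambda>0$. We may therefore assume strict inequalities. For an ordering $\pi$ valid at $\xi$, they read

$$\nu_\alpha\big((M_j^\pi)_{II}\,\xi_I\big)_\alpha=\nu_\alpha g_\alpha(\xi)<0\qquad(\alpha\in I).\tag{16}$$

Fix $\Sigma'$ near $\Sigma^0$, ordered according to $\pi$, in which the switches of $I$ stay at $\theta_j$ and all others are simple. Those of $K_j\setminus I$ come before $\theta_j$. Tilt the game so that $\Sigma'$ is extremal, and take this as the new reference game, with switching point function $\phi'$. It satisfies (T1) and (16). It also satisfies (B) at all instants after $\theta_j$, because the switches there are simple.

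Define $\Sigma_\delta$ as follows. Keep the earlier switching points of $\Sigma'$, move those of $I$ to $\theta_j+\delta\xi_\alpha$, and determine the later ones by stationarity. Tilt once more, by $-\nabla\phi'(\Sigma_\delta)$, so that $\Sigma_\delta$ becomes extremal. As $\delta\to0$, these games converge to the new reference game. Their saddle points thus have common $c,\epsilon,\omega$.

The last tilt vanishes on the later switches. By (13) and (16), in the tilted game the point $\Sigma'$ satisfies
$$R_\alpha=-\nu_\alpha\,\frac{\partial\phi'}{\partial\tau_\alpha}(\Sigma_\delta)>0\qquad(\alpha\in I).$$
Hence $\Sigma'$, which makes all switches of $I$ at once, satisfies (10) at time $\theta_j$. Let $J'$ and $J_\delta$ be the payoffs of $\Sigma'$ and $\Sigma_\delta$ in this game. The two controls agree before $\theta_j$.

Let the maximizer probe the saddle point $\Sigma_\delta$ by making his switches in $I$ at $\theta_j$. By Lemma 5.1(ii), applied to the minimizer, and Lemma 5.2, he secures at least $J'$. The symmetric probe by the minimizer secures at most $J'$. Now (3) gives

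$$J_\delta+4c\delta^2\Big(\sum_{\alpha\in I,\ \nu_\alpha=1}\xi_\alpha\Big)^2\le J'\le J_\delta-4c\delta^2\Big(\sum_{\alpha\in I,\ \nu_\alpha=-1}\xi_\alpha\Big)^2 .$$

This is impossible, since $I\neq\emptyset$. ■

## 7. Semilinear case. Examples

Let $B=B(t)$, so that all switches commute and $q^\pi_\alpha=q_\alpha$. Solve (5) backwards for a matrix $Q$, starting from $Q(1)=\nabla^2k$. At $\theta_j$, let $b$ have the columns $b_\alpha$, $\alpha\in K_j$, and put $Q^\pm=Q(\theta_j\pm0)$. Impose the jump

$$M_j=\operatorname{diag}(q_\alpha)+b^TQ^+b,\qquad Q^-=Q^+-Q^+b\,M_j^{-1}b^TQ^+.\tag{17}$$

COROLLARY 7.1 *For a semilinear game satisfying Assumptions 2.1 and 2.2, the following are equivalent:*

*(i) in each $M_j$ of (17), the minimizer's block is positive definite and the maximizer's block is negative definite;*

*(ii) the extremal is a strict local saddle point in strategies with delay;*

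*(iii) the extremal is a stable saddle point.*

*Proof.* Let $y$ solve $\dot y=\nabla_xF\,y$, $y(0)=0$, with jumps $-b\,\xi_{K_j}$ at $\theta_j$. By (5) and (6),
$$\xi^T\Omega\xi=y(1)^T\nabla^2k\,y(1)+\int_0^1y^T\nabla_x^2(p^TF)\,y\,dt+\sum_\alpha q_\alpha\xi_\alpha^2 .$$
Eliminating $\xi_{K_l},\xi_{K_{l-1}},\dots$ in turn gives (17). So the matrices $M_j$ are the Schur complements of Section 3, and Theorems 3.1 and 3.2 apply. ■

REMARK 7.1 *Without a maximizer, (i) says $\Omega\succ0$. This is the criterion conjectured in Felgenhauer (2005), and (17) is a multiple-switch form of the jump conditions of Osmolovskii and Lempio (2002).*

In both examples, time runs over $[-1,1]$ and $v,w\in[0,1]$, which is an affine renormalization of (1). The dynamics is
$$\dot x_1=v,\qquad \dot x_2=w,\qquad x(-1)=(-1,-1).$$
Both reference controls switch from $1$ to $0$ at $t=0$.

EXAMPLE 7.1 (The degree condition is needed.) Let
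$$J=\int_{-1}^1\big[5t(v-w)+2(x_1w-x_2v)\big]dt-2x_1(1)^2+\tfrac94x_2(1)^2 ,$$
where the integral is carried by a third state. Both switching functions vanish at $0$, with derivatives $5-4w>0$ and $-5+4v<0$. So the reference control is an extremal satisfying both assumptions. We find
$$\phi=\tfrac12\tau_1^2-\tfrac14\tau_2^2+2\min(\tau_1,\tau_2)(\tau_2-\tau_1).$$
The Hessians for $\tau_2\le\tau_1$ and for $\tau_1\le\tau_2$ are
$$\begin{pmatrix}1&-2\\-2&7/2\end{pmatrix},\qquad\begin{pmatrix}-3&2\\2&-1/2\end{pmatrix}.$$

Both satisfy (T1). Every small tilt that splits the double switch in the manner of Section 6 therefore produces a strict local saddle point. But $g(1,1)=(-1,3/2)$, so (T2) fails.

The maximizer does gain here. Let him switch at $-\delta$. A strategy as in (3) has $v=1$ up to that time. With $Z=\int_{-\delta}^1v\,dt$,
$$J=\int_{-\delta}^1(5t+2\delta)v\,dt-2(Z-\delta)^2+\tfrac94\delta^2\ \ge\ \tfrac12Z^2+\delta Z+\tfrac14\delta^2>0=J^0 .$$

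EXAMPLE 7.2 (Stability or delay is needed for a criterion based on Hessians.) Consider the semilinear games
$$J_\lambda=\int_{-1}^1t(\lambda v-w)\,dt+\Big[\tfrac12(4-\lambda)x_1^2-2x_1x_2+\tfrac34x_2^2\Big]_{t=1}.$$
For all $\lambda>0$ they have the same function $\phi=2\tau_1^2-2\tau_1\tau_2+\frac14\tau_2^2$, up to a constant. Condition (T1) fails.

For $\lambda=1$ the extremal is nevertheless a strict local saddle point. The maximizer keeps $w^0$, and the minimizer uses $v=v^0+\frac12(w-w^0)$. The quantity $W=\int t(w-w^0)\,dt$ is at least $\frac12x_2(1)^2$ and at least $\frac14\|w-w^0\|_1^2$. The minimizer's strategy therefore gives
$$J-J^0=-\tfrac12W+\tfrac18x_2(1)^2\le-\tfrac14W .$$

For $\lambda=4$ it is not a saddle point. Let the maximizer postpone his switch to a small time $s>0$. The minimizer's response on $[0,s]$ is the restriction of one function $v$, the same for all $s$. Put $Z(s)=\int_0^s(s-t)v\,dt$. Since $4t-2s>0$ for $t>s$, securing $J\le J^0$ requires
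$$0\ge\int_0^s(4t-2s)v\,dt+\tfrac14s^2=2sZ'-4Z+\tfrac14s^2 .$$
Then $(Z/s^2)'\le-1/(8s)$ for all small $s$, which contradicts $0\le Z/s^2\le\frac12$.

*Conclusion:* Under Assumptions 2.1 and 2.2, the Hessians with respect to the switching points decide whether a bang-bang extremal of (1) is a stable saddle point, whatever the multiplicities. At an instant shared by both players they do not decide the saddle property when instantaneous reaction is allowed and stability is not required. Terminal constraints and singular arcs are not covered.

## References

AGRACHEV, A.A. and MOTTA, M. (2026) Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434.

AGRACHEV, A., STEFANI, G. and ZEZZA, P.L. (2002) Strong optimality for a bang-bang trajectory. *SIAM J. Control Optim.* **41**, 991–1014.

BAŞAR, T. and OLSDER, G.J. (1999) *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, Philadelphia.

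BERKOVITZ, L.D. (1964) A variational approach to differential games. In: *Advances in Game Theory*, Ann. of Math. Studies **52**, Princeton, 127–174.

CARDALIAGUET, P. and PLASKACZ, S. (2000) Invariant solutions of differential games and Hamilton–Jacobi–Isaacs equations for time-measurable Hamiltonians. *SIAM J. Control Optim.* **38**, 1501–1520.

ELLIOTT, R.J. and KALTON, N.J. (1972) The existence of value in differential games. *Mem. Amer. Math. Soc.* **126**.

FELGENHAUER, U. (2005) Optimality properties of controls with bang-bang components in problems with semilinear state equation. *Control and Cybernetics* **34** (3), 763–785.

FELGENHAUER, U., POGGIOLINI, L. and STEFANI, G. (2009) Optimality and stability result for bang-bang optimal controls with simple and double switch behaviour. *Control and Cybernetics* **38**, 1305–1325.

HASSIBI, B., SAYED, A.H. and KAILATH, T. (1999) *Indefinite-Quadratic Estimation and Control*. SIAM, Philadelphia.

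ISAACS, R. (1965) *Differential Games*. Wiley, New York.

JIN, C., NETRAPALLI, P. and JORDAN, M.I. (2020) What is local optimality in nonconvex-nonconcave minimax optimization? In: *Proc. 37th International Conference on Machine Learning*.

MILYUTIN, A.A. and OSMOLOVSKII, N.P. (1998) *Calculus of Variations and Optimal Control*. Amer. Math. Soc., Providence.

NOBLE, J. and SCHAETTLER, H. (2002) Sufficient conditions for relative minima of broken extremals in optimal control theory. *J. Math. Anal. Appl.* **269**, 98–128.

OSMOLOVSKII, N.P. and LEMPIO, F. (2002) Transformation of quadratic forms to perfect squares for broken extremals. *Set-Valued Analysis* **10**, 209–232.

PANG, J.-S. and RALPH, D. (1996) Piecewise smoothness, local invertibility, and parametric analysis of normal maps. *Math. Oper. Res.* **21**, 401–426.

POGGIOLINI, L. and SPADINI, M. (2010) Bang-bang trajectories with a double switching time: sufficient strong local optimality conditions. arXiv:1010.1149.

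ROBINSON, S.M. (1992) Normal maps induced by linear transformations. *Math. Oper. Res.* **17**, 691–714.

SARYCHEV, A.V. (1997) First- and second-order sufficient optimality conditions for bang-bang controls. *SIAM J. Control Optim.* **35**, 315–340.
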